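\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Cmax}{\mathrm{C}_{\max}}
\newcommand{\Cavg}{\mathrm{C}_{\mathrm{avg}}}
\DeclareMathOperator{\supp}{supp}
\begin{document}

\title{A Long Linear Combination Containing the Demand Halves the Cost of Collusion in Private Information Retrieval over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study \emph{Private Information Retrieval with Coded Side Information (PIR-CSI)} when any $T$ of $N$ servers may collude, $1\le T<N$. The user knows one linear combination of $M$ of the $K$ messages and must hide only the index of its demand. Without side information, the capacity tends to $1-T/N$ as $K$ grows. The usual way of exploiting a linear combination, which is to retrieve one of two super-messages, gives the rate $(1+T/N)^{-1}$.

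We determine the capacity, as a supremum over finite fields, when the combination is long. If it contains the demand and $m_0\le M\le K-1$, for an explicit $m_0=m_0(N,T)\le 2^{O(N^2)}$, then the capacity under worst-case download is exactly $1-T/(2N)$. The same holds if it does not contain the demand and $1\le K-M-1\le K/m_0$. Under expected download, the capacity in these ranges is larger by at most $1/(2N)$, and it tends to $1-(T-1)/(2N)$ as $M/K\to1$. Exponential size cannot be avoided: for every $\varepsilon>0$ there is $c>0$ such that, if $1/c\le M\le K-2$ and $K\le e^{cN}$, no protocol over any field has worst-case rate above $(1+T/N)^{-1}+\varepsilon$. The protocols use rational interpolation, and the converses assume neither linearity nor symmetry.
\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR) lets a user read one of $K$ messages, replicated on $N$ servers, without disclosing which one. Sun and Jafar found its capacity for non-colluding servers~\cite{SJ17}. They also showed that the capacity is $(1+T/N+\dots+(T/N)^{K-1})^{-1}$ when any $T$ servers may pool their queries~\cite{SJ18}. For a large database, a fraction $T/N$ of the download is therefore spent on privacy.

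Side information that the servers do not know can lower this cost~\cite{Kadhe}. In the PIR-CSI problem of Heidarzadeh, Kazemi and Sprintson~\cite{HKS}, it is one linear combination of $M$ messages. The demand lies outside this combination (Model~I) or inside it (Model~II). Kazemi, Karimi, Heidarzadeh and Sprintson~\cite{KKHS} treated several non-colluding servers. Their protocols use a single-server scheme to form a few \emph{super-messages}, and then retrieve one of them by the scheme of~\cite{SJ17}. Two super-messages suffice in Model~II, and in Model~I when $K\le 2(M+1)$. This gives the rate $N/(N+1)$, or $(1+T/N)^{-1}$ if the scheme of~\cite{SJ18} is used to resist collusion.

The construction was claimed in~\cite{KKHS} to be optimal among server-symmetric protocols. A similar claim for uncoded side information~\cite{LG} was refuted by Wang, Heidarzadeh and Sprintson~\cite{WHS}, using non-colluding servers and answers of variable length. If the identity of the side information must also be hidden, the problem is different. That version is solved for colluding servers and uncoded side information in~\cite{CWJ}, and its coded form is studied in~\cite{KKHS2,LJ}.

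This paper asks how much of the cost of collusion one linear combination can remove, and when super-messages are the best way to use it.

\subsection{Main Contributions}

Suppose that the combination involves at least two undesired messages and omits at least one. We show that it can remove half of the cost $T/N$, and no more. The capacity under worst-case download is exactly $1-T/(2N)$ in Model~II when $M$ is large, and in Model~I when $M/K$ is close enough to $1$. Under expected download, the capacity tends to $1-(T-1)/(2N)$ as $M/K\to1$. These capacities are suprema over fields.

We also show that the gain needs a database of exponential size. If $M$ is large but $K$ is subexponential in $N$, the worst-case rate is at most $(1+T/N)^{-1}+o(1)$, uniformly over all fields.

The main idea is that a rational function $f/g$ of degree $d$ has $2d+1$ degrees of freedom, while multiplying a polynomial by $f$ or $g$ raises its degree by at most $d$. The first number governs privacy, and the second governs the download.

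Several ingredients come from earlier work. Super-messages of support sizes $M-1$ and $M$ appear in~\cite{HKS,KKHS}. Lu and Jafar~\cite{LJ} exploited a subfield of the coefficient field. Decoding by interpolating a product of polynomials is standard in PIR~\cite{FGHK}, and our integer variant resembles secret sharing by Chinese remaindering~\cite{AB}. Pairs of distributions with equal $T$-wise marginals are studied in~\cite{BIVW}. The subspaces used in Section~\ref{sec:size} are those of a Harder--Narasimhan filtration~\cite{HN}.

\section{Problem Formulation}

Write $[i]=\{1,\dots,i\}$. Let $q$ be a prime power. Each of $N$ servers stores $X=(X_1,\dots,X_K)$, where the messages are independent and uniform on $\F_q^\ell$. Each message has entropy $L=\ell\log_2q$.

The demand index $W$ is uniform on $[K]$. Given $W$, the set $S$ is uniform among the $M$-subsets of $[K]$ that exclude $W$ (Model~I) or include $W$ (Model~II). The coefficients $C=(c_i)_{i\in S}$ are independent and uniform on $\F_q^\times$, and we put $c_i=0$ for $i\notin S$. The user knows $W,S,C$ and $Y=\sum_ic_iX_i$. The servers know only the model and its parameters. To treat the models together, put
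\[
B=S\cup\{W\},\qquad s=|B|=\begin{cases}M+1&\text{in Model I},\\ M&\text{in Model II}.\end{cases}
\]
Throughout the paper, we assume that
\[
3\le s\le K-1,\qquad 1\le T\le N-1 .
\]

The user draws queries $Q_1,\dots,Q_N$ from finite sets, with a joint law that depends on $(W,S,C)$. As in~\cite{HKS,LJ}, the tuple $(W,S,C,Q_1,\dots,Q_N)$ is independent of $X$. We call a value of this tuple with positive probability an \emph{execution}. Server $n$ returns a function $A_n$ of $(Q_n,X)$. For $J\subseteq[N]$, write $Q_J=(Q_n)_{n\in J}$ and $A_J=(A_n)_{n\in J}$.

\emph{\textbf{Recoverability condition}}: In every execution, $X_W$ is a function of $A_{[N]}$ and $Y$.

\emph{\textbf{Privacy condition}}: For every $J\subseteq[N]$ with $|J|\le T$, the queries $Q_J$ are independent of $W$.

All entropies below are taken over $X$, within a fixed execution. Put $h_n=H(A_n)$, which depends only on $Q_n$. The \emph{download} of the execution is $D=\sum_nh_n$. The \emph{worst-case rate} of a protocol is $L/D_{\max}$, where $D_{\max}$ is the largest download of any execution. Its \emph{average rate} is $L/\max_{W,S,C}\E[D\mid W,S,C]$. The capacities $\Cmax\le\Cavg$ are the suprema of these rates over all protocols, all $q$ and all $\ell$.

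A protocol is \emph{server-symmetric}~\cite{KKHS} if, given $(W,S,C)$, the law of $(Q_n,A_n,X)$ does not depend on $n$. Assigning the $N$ roles to the servers by a uniform permutation makes any protocol server-symmetric, with the same privacy and rates. Our results therefore also hold under this restriction.

\section{Main Results}

Call the parameters \emph{$m$-large} if $K\ge m(K-M-1)$ in Model~I, or if $M\ge m$ in Model~II.

\begin{theorem}\label{thm:max}
In both models,
\[
\Cmax\le 1-\frac{T}{2N}.
\]
If the parameters are $m_0$-large, where $m_0=\bigl(8\binom NT\bigr)^{2T+1}$, then equality holds. It is attained by a protocol whose answers all have the same fixed length.
\end{theorem}

This capacity is strictly larger than the super-message rate $(1+T/N)^{-1}$. In Model~II, the theorem puts no upper limit on $K$.

\begin{theorem}\label{thm:avg}
In both models,
\[
\Cavg\le 1-\frac{T-1}{2N}.
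\]
For fixed $N$ and $T$, the capacity $\Cavg$ tends to this bound as $M/K\to1$.
\end{theorem}

Thus, for $m_0$-large parameters, answers of variable length can offset at most one colluding server. In Model~I, both upper bounds remain valid if the user knows the $M$ messages separately (Section~\ref{sec:conv1}). Where the bounds are met, one linear combination is as useful as the messages themselves.

\begin{theorem}\label{thm:size}
The following hold in both models.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon$, such that $s\ge1/c$ and $K\le e^{cN}$ imply
\[
\Cmax\le\Bigl(1+\frac TN\Bigr)^{-1}+\varepsilon .
\]
\item[(ii)] Let $\Delta\ge64N^2$ be an integer. If the parameters are $4^N\Delta^T$-large, then the supremum of the worst-case rates over prime fields alone is at least
\[
1-\frac T{2N}-\frac4{\log_2\Delta}.
\]
\end{itemize}
\end{theorem}

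For example, take Model~II with $K=M+1$, and let $N\to\infty$ with $T/N\to\tau\in(0,1)$. Then
\[
\Cmax\longrightarrow
\begin{cases}
1/(1+\tau)&\text{if }M\to\infty\text{ and }\log M=o(N),\\
1-\tau/2&\text{if }M\ge(16N)^{2N}.
\end{cases}
\]
We do not determine the capacity between these ranges, or for small $M$ in general. Part~(i) is proved for worst-case download only.

The field size in~\cite{KKHS} is prime. Part~(ii) with $T=1$ and large $\Delta$ gives server-symmetric protocols of rate above $N/(N+1)$ in both models, so neither Theorem~1 nor Theorem~2 of~\cite{KKHS} holds for all parameters. Their converses rest on \cite[Lemma~1]{KKHS}, which matches each instance $(W,S,C)$ with a single instance of another demand. Privacy only makes the mixtures over $(S,C)$ equal.

\section{The Worst-Case Capacity}\label{sec:max}

For a subspace $F\subseteq\F_q^K$, let $FX$ denote the collection of all $\sum_ia_iX_i$ with $a\in F$. Let $e_1,\dots,e_K$ be the unit vectors. The \emph{plane} of an execution is $P=\operatorname{span}\{e_W,(c_1,\dots,c_K)\}$. Knowing $PX$ is the same as knowing $(X_W,Y)$. Every nonzero vector of $P$ has support $\{W\}$, $B\setminus\{W\}$ or $B$.

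\begin{lemma}\label{lem:super}
If $A$ is a function of $X$, then $f(F)=I(A;FX)$ is nondecreasing in $F$, and
\[
f(F)+f(F')\le f(F+F')+f(F\cap F').
\]
\end{lemma}

\begin{proof}
Monotonicity is clear. We have $f(F)=L\dim F-H(FX\mid A)$, and dimension satisfies the stated relation with equality. Since $(F\cap F')X$ is a function of each of $FX$ and $F'X$, submodularity of entropy gives
$H(FX\mid A)+H(F'X\mid A)\ge H((F+F')X\mid A)+H((F\cap F')X\mid A)$.
\end{proof}

\begin{lemma}\label{lem:waste}
In every execution, $I(A_{[N]};PX)\ge L$. Moreover, for every $J\subseteq[N]$,
\[
D-L\ \ge\ \sum_{n\in J}h_n-I(A_J;X_W\mid Y)\ \ge\ H(A_J\mid PX).
\]
\end{lemma}

\begin{proof}
Since $X_W$ is independent of $Y$, recoverability gives
\[
L=I(A_{[N]};X_W\mid Y)\le I(A_J;X_W\mid Y)+\sum_{n\notin J}h_n .
\]
This is the left inequality. The other claims follow from $I(A_J;X_W\mid Y)\le I(A_J;PX)$ and $\sum_{n\in J}h_n\ge H(A_J)$.
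\end{proof}

\subsection{Converse Proof for Theorem~\ref{thm:max}}\label{sec:conv1}

The next lemma applies the idea of the single-server converse of~\cite{HKS} to a set of servers.

\begin{lemma}\label{lem:half}
Consider $K$ executions, one for each demand, that have the same value of $Q_J$. At least one of them satisfies $D-L\ge\frac12\sum_{n\in J}h_n$.
\end{lemma}

\begin{proof}
Let $B_w,P_w,Y_w$ belong to the execution with demand $w$. The pairs $\{B_w\setminus\{w\},B_w\}$ are $K$ distinct edges of the bipartite inclusion graph between the $(s-1)$-subsets and the $s$-subsets of $[K]$. Pairwise intersecting edges of a bipartite graph have a common vertex. The degrees in this graph are $s$ and $K-s+1$, and both are less than $K$. Hence two of the edges, say those of $v$ and $w$, are disjoint.

As $s\ge3$, the possible supports of nonzero vectors in $P_v$ and in $P_w$ are then all different, so $P_v\cap P_w=\{0\}$. The answers $A_J$ are the same function of $X$ in both executions. By Lemma~\ref{lem:super},
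\begin{equation}\label{eq:pair}
I(A_J;X_v\mid Y_v)+I(A_J;X_w\mid Y_w)\le H(A_J).
\end{equation}
One of the two terms is at most $\frac12\sum_{n\in J}h_n$, and Lemma~\ref{lem:waste} completes the proof.
\end{proof}

Take an execution with download $D_{\max}$, and let $J$ consist of the $T$ servers with the largest $h_n$. By privacy, this value of $Q_J$ occurs with every demand. Lemma~\ref{lem:half} gives
\[
D_{\max}-L\ge\frac12\cdot\frac TN\,D_{\max},
\]
which is the required bound.

Lemma~\ref{lem:half} also holds in Model~I with uncoded side information $Y=(X_i)_{i\in S}$. The left inequality of Lemma~\ref{lem:waste} is unchanged. Take any $v$ and any $w\notin B_v$. Then $X_w$ is independent of $(X_v,Y_v,Y_w)$, so $I(A_J;X_w\mid Y_w)\le H(A_J\mid X_v,Y_v)$, which implies~\eqref{eq:pair}. The converses of Theorems~\ref{thm:max} and~\ref{thm:avg} use only Lemma~\ref{lem:half} and privacy, so both carry over.

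\subsection{Achievability Proof for Theorem~\ref{thm:max}}\label{sec:ach1}

The servers will form two super-messages $U,V\in\F_q^\ell$. The user will retrieve a combination $u_1U+u_2V$, where $u=(u_1,u_2)$ is random and is not sent to the servers. We first reduce PIR-CSI to this task, and then solve the task by rational interpolation.

A \emph{template} is a public list of vectors $v_1,\dots,v_K\in\F_q^2$. For $u\in\F_q^2$, define $a^u\in\F_q^K$ by $a^u_i=u\cdot v_i$. We say that $u$ \emph{serves} position $i$ if $|\supp(a^u)\setminus\{i\}|=s-1$ and, in Model~I, also $a_i^u\ne0$.

A \emph{request} $R_n$ tells server $n$ which function of $(U,V)$ to return. Suppose that $q\ge3$, and that for each position $i$ we have a joint law $\mu_i$ of $(u,R_1,\dots,R_N)$ with the following properties.
\begin{itemize}
\item[(a)] Under $\mu_i$, the vector $u$ always serves $i$, and the replies determine $u_1U+u_2V$.
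\item[(b)] For every $J$ of size $T$, the law of $R_J$ under $\mu_i$ does not depend on $i$.
\end{itemize}

\medskip
\textbf{Colluding-Server PIR-CSI Protocol:}

\textit{\textbf{Step 1:}} Independently of $(W,S,C)$, the user draws a uniform position $i_0\in[K]$, and then draws $(u,R_1,\dots,R_N)$ from $\mu_{i_0}$. Let $G=\supp(a^u)\setminus\{i_0\}$.

\textit{\textbf{Step 2:}} The user draws a permutation $\sigma$ of $[K]$, uniformly subject to $\sigma(i_0)=W$ and $\sigma(G)=S\setminus\{W\}$. For $i\in G$, it sets $\rho_i=c_{\sigma(i)}/a^u_i$. It draws the other $\rho_i$ independently and uniformly from $\F_q^\times$, subject only to $\rho_{i_0}a^u_{i_0}\ne c_W$.

\textit{\textbf{Step 3:}} Server $n$ receives $Q_n=(\sigma,\rho,R_n)$. It forms
\[
U=\sum_i\rho_iv_{i,1}X_{\sigma(i)},\qquad V=\sum_i\rho_iv_{i,2}X_{\sigma(i)},
\]
and replies to $R_n$.

\textit{\textbf{Step 4:}} The user computes $u_1U+u_2V=Y+(\rho_{i_0}a^u_{i_0}-c_W)X_W$ and solves for $X_W$.

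\begin{lemma}\label{lem:protocol}
Under (a) and (b), the protocol satisfies the recoverability and privacy conditions.
\end{lemma}

\begin{proof}
The constraint on $\rho_{i_0}$ holds automatically in Model~I, and in Model~II when $a^u_{i_0}=0$. Otherwise it excludes one of the $q-1\ge2$ values. So Step~2 can be carried out, and Step~4 recovers $X_W$.

Condition on $W,i_0,u$ and the requests. The set $S\setminus\{W\}$ is a uniform $(s-1)$-subset of $[K]\setminus\{W\}$, so $\sigma$ is uniform subject to $\sigma(i_0)=W$. Given $\sigma$, the vector $\rho$ is uniform on $(\F_q^\times)^K$. Indeed, the coefficients in $C$ are independent and uniform, and the value excluded for $\rho_{i_0}$, if any, is uniform and independent of the other $\rho_i$.

Since $i_0$ is uniform, the pair $(\sigma,\rho)$ is uniform given $W$. Given $(W,\sigma,\rho)$, the requests follow $\mu_{\sigma^{-1}(W)}$. By~(b), the law of $(\sigma,\rho,R_J)$ does not depend on $W$.
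\end{proof}

Two different laws will be enough. A \emph{pair scheme} of size $m\le q$ consists of a set $\cU$ of $m$ nonzero, pairwise non-proportional vectors in $\F_q^2$, a partition $\cU=\cU_0\cup\cU_1$, and two laws $\nu_0,\nu_1$ of $(u,R_1,\dots,R_N)$. Under $\nu_b$, we require that $u\in\cU_b$ and that the replies determine $u_1U+u_2V$. We also require that any $T$ requests have the same law under $\nu_0$ and $\nu_1$. The rate of the scheme is $L$ divided by the largest total length of the replies.

\begin{lemma}\label{lem:embed}
If $q\ge3$ and the parameters are $m$-large, then a pair scheme of size at most $m$ yields a protocol whose worst-case rate is at least the rate of the scheme.
\end{lemma}

\begin{proof}
Put $u^\perp=(-u_2,u_1)$. Since $\F_q^2$ has $q+1$ lines, some vector $v_*$ is orthogonal to no member of $\cU$. Consider two templates.

\emph{Template A} (either model, $K\ge|\cU|(K-s)$). For each $u\in\cU$, put $u^\perp$ in $K-s$ positions, and put $v_*$ in the remaining positions. Each $a^u$ has weight $s$, and $u$ serves every position that does not hold $u^\perp$. Every position is therefore served by all of $\cU_0$ or by all of $\cU_1$.

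\emph{Template B} (Model~II, $M\ge|\cU_1|$). Fill the first $M$ positions with one copy of $u^\perp$ for each $u\in\cU_1$ and with copies of $v_*$. Put the zero vector in the last $K-M$ positions. If $u\in\cU_0$, then $a^u$ has weight $M$, and $u$ serves the first $M$ positions. If $u\in\cU_1$, then $a^u$ has weight $M-1$, and $u$ serves the last $K-M$ positions.

Use Template A in Model~I and Template B in Model~II. Take $\mu_i=\nu_b$, where all of $\cU_b$ serves $i$, and apply Lemma~\ref{lem:protocol}.
\end{proof}

The two-message scheme of~\cite{SJ18} is a pair scheme with $\cU_0=\{(1,0)\}$ and $\cU_1=\{(0,1)\}$. This recovers the super-message rate $(1+T/N)^{-1}$ for all $2$-large parameters. Larger sets do better.

\medskip
\textbf{Example 1.} Let $N=3$ and $T=2$, and let $\F_q=\F_7[t]/(\phi)$, where $\phi$ is irreducible of degree $4$. Write $U=U_0+t^2U_1$ and $V=V_0+t^2V_1$, with $U_j,V_j$ of degree at most $1$. For each
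\[
(r_1,r_2,r_3)\in\{1,2\}\times\{3,4\}\times\{5,6\},
\]
there is a unique M\"obius transformation $f/g$ over $\F_7$ that maps $n$ to $r_n$ for $n=1,2,3$. Server $n$ receives $r_n$ and returns $U_j(n)+r_nV_j(n)$ for $j=0,1$. After multiplication by $g(n)$, the replies are three values of each of the polynomials $gU_j+fV_j$, which have degree at most $2$. The user thus obtains $gU+fV$.

The eight vectors $(g,f)$ are pairwise non-proportional modulo $\phi$, because each $gf'-g'f$ is nonzero and has degree at most $2$. Let $\nu_0$ and $\nu_1$ be uniform on the triples with even and odd sum, respectively. Any two servers see the same law in both cases. Six symbols are downloaded for a message of four symbols. Template B and the converse show that $\Cmax=2/3$ in Model~II for all $4\le M\le K-1$. Super-messages give $3/5$.

\medskip
In general, a dimension count replaces the parity rule.

\begin{lemma}\label{lem:count}
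Suppose that each member $u$ of a finite set has requests $R_1(u),\dots,R_N(u)$, and that each $R_n$ takes at most $r$ values. If the set has more than $\binom NTr^T$ members, then it carries two probability distributions with disjoint supports, of total size at most $\binom NTr^T+1$, under which any $T$ requests have the same law.
\end{lemma}

\begin{proof}
Keep $\binom NTr^T+1$ members, with a real unknown $\nu(u)$ for each. For every $J$ of size $T$ and every value of $R_J$, require that $\nu(u)$ sum to zero over the $u$ that give this value. There are fewer equations than unknowns, so there is a nonzero solution. Adding the equations for one $J$ shows that $\sum_u\nu(u)=0$. Normalize the positive and negative parts of $\nu$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $p\ge4N$ be prime, let $0\le d\le N-1$, and let $q=p^{4N-2d}$ and $\ell=1$. There is a set $\cU^{(d)}$ of nonzero, pairwise non-proportional vectors in $\F_q^2$, with
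\[
\tfrac12p^{2d+1}\le|\cU^{(d)}|\le p^{2d+1},
\]
and there are requests $R_n(u)$ for $u\in\cU^{(d)}$, with the following properties. Each $R_n$ takes at most $(p+1)^2$ values. Each reply consists of four symbols of $\F_p$. The $N$ replies determine $u_1U+u_2V$.
\end{lemma}

\begin{proof}
Put $k=2N-d>d$, and let $\F_q=\F_p[t]/(\phi)$ with $\phi$ irreducible of degree $2k$. Let $\cU^{(d)}$ consist of the coprime pairs $(g,f)$ in which $g$ is monic of degree $d$ and $\deg f\le d$.

There are $p^{2d+1}$ pairs before coprimality is imposed. A given monic irreducible polynomial of degree $j\le d$ divides both entries in a fraction $p^{-2j}$ of them, and there are at most $p^j$ such polynomials. So at most a fraction $\sum_{j\ge1}p^{-j}\le1/2$ is lost. For two distinct coprime pairs, $gf'-g'f$ is nonzero and has degree at most $2d<2k$. The pairs are therefore non-proportional modulo $\phi$.

Fix $2N$ distinct points of $\F_p$, and assign two to each server. For each of its points $x$, a server receives $(g(x),f(x))$, rescaled so that its first nonzero entry is $1$. This vector $(g_x,f_x)$ is well defined by coprimality, and it takes at most $p+1$ values.

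Write $U=U_0+t^kU_1$ and $V=V_0+t^kV_1$, with $U_j,V_j$ of degree less than $k$. The server returns $g_xU_j(x)+f_xV_j(x)$ for $j=0,1$ and for both of its points. Undoing the scaling, the user obtains $2N$ values of $gU_j+fV_j$. This polynomial has degree less than $k+d=2N$, so it can be interpolated. The two polynomials together give $gU+fV$ modulo $\phi$.
\end{proof}

To finish, choose a prime $p$ with $4\binom NT<p\le8\binom NT$. Then $p>4N$, and Lemma~\ref{lem:poly} applies with $d=T$. Since $(1+1/p)^{2T}<2$,
\[
\binom NT(p+1)^{2T}<2\binom NTp^{2T}<\tfrac12p^{2T+1}\le|\cU^{(T)}| .
\]
Lemma~\ref{lem:count} now gives a pair scheme of size at most $p^{2T+1}\le\min\{m_0,q\}$. It downloads $4N$ symbols for a message of $4N-2T$ symbols, so its rate is $1-T/(2N)$. Lemma~\ref{lem:embed} completes the proof of Theorem~\ref{thm:max}.

\section{The Average Capacity}

\subsection{Converse Proof for Theorem~\ref{thm:avg}}

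Let $|J|=T-1$. For every $n$, the pair $(Q_J,Q_n)$ is independent of $W$. Since $h_n$ depends only on $Q_n$,
\[
\E[D\mid Q_J,W]=\E[D\mid Q_J].
\]
Fix a value of $Q_J$. For each demand, there is thus an execution with this value whose download is at most $\E[D\mid Q_J]$. Lemma~\ref{lem:half} gives
\[
\E[D\mid Q_J]-L\ge\frac12\sum_{n\in J}h_n .
\]
Averaging over $Q_J$ and over all $J$ of size $T-1$ yields $\E D-L\ge\frac{T-1}{2N}\E D$. The average rate is at most $L/\E D$, and the bound follows.

\subsection{Achievability Proof for Theorem~\ref{thm:avg}}

Apply Lemma~\ref{lem:poly} with $d=T-1$ and a large prime $p$. Put $\cU=\cU^{(T-1)}$ and $m=|\cU|$. Once $M/K$ is close enough to $1$, we have $K\ge m(K-s)$, and we can use Template A. Each position is then served by all but at most one member of $\cU$. We would like to draw $u$ uniformly, so we must hide the absence of that member.

Introduce an extra request $*$, to which a server replies with both $U$ and $V$. For $J\subseteq[N]$, let $R^J(u)$ be the tuple that equals $R_n(u)$ for $n\in J$ and $*$ elsewhere. Write $[R]$ for the unit mass at a tuple $R$. Define
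\[
\kappa_T=1,\qquad \kappa_i=-\sum_{j=1}^{T-i}\binom{N-T}{j}\kappa_{i+j}\quad(0\le i<T),
\]
and let $\kappa=\max_i|\kappa_i|$, which depends only on $N$ and $T$.

The signed measure
\[
\xi_u=\sum_{|J|\le T}\kappa_{|J|}\,[R^J(u)]
\]
has the same marginal as $[R^{[N]}(u)]$ on every set $J_0$ of $T$ servers. Indeed, the restriction of $R^J(u)$ to $J_0$ depends only on $J'=J\cap J_0$. The total coefficient of a given $J'$ is
\[
\sum_{j=0}^{T-|J'|}\binom{N-T}{j}\kappa_{|J'|+j},
\]
which is $1$ for $J'=J_0$ and $0$ otherwise. In particular, $\xi_u$ has total mass $1$.

Let $\zeta$ give mass $\kappa$ to every request tuple that has fewer than $T$ entries other than $*$. Its total mass $z$ is at most $\kappa2^N(p+1)^{2T-2}$. The negative terms of $\xi_u$ all have $|J|<T$, so $\xi_u+\zeta$ is nonnegative.

For a position $i$, choose $u^i\in\cU$ such that every other member of $\cU$ serves $i$. Under $\mu_i$, draw the requests from the probability measure
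\[
\frac1{m+z}\Bigl(\sum_{u\ne u^i}[R^{[N]}(u)]+\xi_{u^i}+\zeta\Bigr).
\]
For a tuple from the first sum, the user takes the corresponding $u$. Every other tuple contains a $*$, because $T<N$. In that case the user learns $U$ and $V$, and takes any $u\ne u^i$. This proves~(a). The marginal on any $T$ servers equals that of $(\sum_{u\in\cU}[R^{[N]}(u)]+\zeta)/(m+z)$, which proves~(b).

A $*$ occurs with probability $(1+z)/(m+z)$, and the download is then at most $2NL$. Since $m\ge p^{2T-1}/2$, this probability is $O_{N,T}(1/p)$. Hence, for every $(W,S,C)$,
\[
\E[D\mid W,S,C]\le\Bigl(\frac{2N}{2N-T+1}+O_{N,T}(1/p)\Bigr)L .
\]
Letting first $M/K\to1$ and then $p\to\infty$ proves Theorem~\ref{thm:avg}.

\section{The Size of the Side Information}\label{sec:size}

\subsection{Converse Proof for Theorem~\ref{thm:size}}

A coalition's queries are consistent with many planes, whose number grows with $q$. A union bound over planes would therefore not be uniform in the field. We show instead that, within an execution, almost all coalitions single out the same subspace of bounded dimension. A union bound over coordinates will then suffice.

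Normalize entropies so that $L=1$. Put
\[
\tau=\frac TN,\quad \eta=\frac\varepsilon7,\quad d=\Bigl\lfloor\frac2\eta\Bigr\rfloor,\quad \gamma=\frac{\eta}{2(d+1)},\quad c=\frac{\gamma^2\eta}{1000}.
\]
We may assume that $\tau\ge7\eta$ and $D_{\max}\le2$, since the claim is otherwise immediate. It is enough to prove that
\begin{equation}\label{eq:goal}
D_{\max}-1\ge\tau-7\eta .
\end{equation}
Put $\delta=2\exp(-\gamma^2\eta N/200)$. The hypotheses give $s\ge d+2$ and $K\ge\max\{4,d+3\}$. Therefore
\begin{equation}\label{eq:delta}
K(K+d+3)\delta\le2K^2\delta\le K^3e^{-5cN}<1 .
\end{equation}

Call server $n$ \emph{heavy} in an execution if $h_n>2/(\eta N)$. Choose an execution with the most heavy servers, and let $J_0$ be the set of those servers. Then $|J_0|\le\eta N$. For the rest of the proof, condition on the value of $Q_{J_0}$ in that execution. By maximality, no remaining execution has a heavy server outside $J_0$. Hence $\sum_{n\notin J_0}h_n^2\le4/(\eta N)$.

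Independently of the execution, form a random set $J\supseteq J_0$ by including each other server independently with probability $\tau-2\eta$. We use McDiarmid's inequality~\cite{McD}: if changing the $n$th of several independent variables changes a function $\varphi$ by at most $h_n$, then $\Pr(|\varphi-\E\varphi|>x)\le2\exp(-2x^2/\sum_nh_n^2)$. In a fixed execution, every function $\varphi(J)$ with these bounded differences therefore satisfies
\begin{equation}\label{eq:conc}
\Pr\bigl(|\varphi-\E\varphi|>\gamma/10\bigr)\le\delta .
\end{equation}
Applying the same inequality to $|J|$ gives $\Pr(|J|>T)\le2e^{-2\eta^2N}\le\delta$.

Write $f_J(F)=I(A_J;FX)\in[0,2]$.

\begin{lemma}\label{lem:stable}
For each remaining execution, there are $\lambda\in(\eta,2\eta]$ and a subspace $\Lambda\subseteq\F_q^K$ such that, with probability at least $1-(d+2)\delta$ over $J$, the subspace $\Lambda$ maximizes $f_J(F)-\lambda\dim F$ over all subspaces $F$.
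\end{lemma}

\begin{proof}
For $0\le i\le d$, put $\varphi_i(J)=\max_{\dim F=i}f_J(F)$. The function $x\mapsto\max_i(\E\varphi_i-xi)$ has at most $d$ breakpoints. It is therefore linear on some interval $[\lambda-\gamma,\lambda+\gamma]\subseteq[\eta,2\eta]$. Let $-i_*$ be its slope there, and let $\psi\ge0$ be its value at $\lambda$. Comparing values at the ends of the interval gives
\[
\E\varphi_i-\lambda i\le\psi-\gamma\qquad(i\ne i_*).
\]

Call $J$ \emph{typical} if every $\varphi_i(J)$ is within $\gamma/10$ of its mean. By~\eqref{eq:conc}, this fails with probability at most $(d+1)\delta$. For typical $J$, put $g_J(F)=f_J(F)-\lambda\dim F$, and let $\Lambda_J$ attain $\varphi_{i_*}(J)$. We claim that
\begin{equation}\label{eq:gap}
g_J(\Lambda_J)\ge\psi-0.1\gamma,\qquad g_J(F)\le\psi-0.9\gamma\quad\text{for all }F\ne\Lambda_J .
\end{equation}
The first inequality follows from typicality, and so does the second when $i_*\ne\dim F\le d$. If $\dim F>d$, then $g_J(F)\le2-(\eta+\gamma)(d+1)\le-\gamma$. If $\dim F=i_*$ and $F\ne\Lambda_J$, then neither $F+\Lambda_J$ nor $F\cap\Lambda_J$ has dimension $i_*$. Lemma~\ref{lem:super} then gives
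\[
g_J(F)\le g_J(F+\Lambda_J)+g_J(F\cap\Lambda_J)-g_J(\Lambda_J)\le\psi-1.7\gamma .
\]
This proves~\eqref{eq:gap}.

Define the distance between $J$ and $J'$ as the sum of $h_n$ over their symmetric difference. It bounds $|g_J(F)-g_{J'}(F)|$ for every $F$. By~\eqref{eq:gap}, typical sets with $\Lambda_J\ne\Lambda_{J'}$ are at distance at least $0.8\gamma$.

Two families of sets that are this far apart cannot both have probability greater than $\delta$. To see this, apply~\eqref{eq:conc} to the distance from the first family. If that family has probability greater than $\delta$, then the mean distance is at most $\gamma/10$. The distance then exceeds $\gamma/5$ with probability at most $\delta$.

Divide the typical sets into classes according to $\Lambda_J$. Their total probability exceeds $3\delta$, by~\eqref{eq:delta}. If every class had probability at most $\delta$, some union of classes would have probability in $(\delta,2\delta]$. The remaining classes would have total probability greater than $\delta$, a contradiction. So some class has probability greater than $\delta$, and all other classes together have probability at most $\delta$. Let $\Lambda$ be the subspace of that class.
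\end{proof}

Fix $\lambda$ and $\Lambda$ for each execution. Suppose that $e_W\notin\Lambda$. For $j\in B\setminus\{W\}$, put
\[
F_j=\{a\in\Lambda:a_j=0\}.
\]
A vector of $P$ that vanishes at $j$ is a multiple of $e_W$, so $F_j\cap P=\{0\}$. Lemmas~\ref{lem:super} and~\ref{lem:waste} give
\[
H(A_{[N]}\mid F_jX)\ge I(A_{[N]};PX\mid F_jX)\ge I(A_{[N]};PX)\ge1 .
\]
By the chain rule, and because conditioning reduces entropy,
\[
\E_J\,H(A_J\mid F_jX)\ge\sum_n\Pr(n\in J)\,H(A_n\mid A_{[n-1]},F_jX)\ge\tau-2\eta .
\]
By~\eqref{eq:conc}, except with probability at most $K\delta$,
\begin{equation}\label{eq:han}
H(A_J\mid F_jX)\ge\tau-3\eta\qquad\text{for all }j\in B\setminus\{W\}.
\end{equation}

Call an execution \emph{good for $J$} if three conditions hold: $|J|\le T$; the subspace $\Lambda$ is a maximizer as in Lemma~\ref{lem:stable}; and either $e_W\in\Lambda$ or~\eqref{eq:han} holds. A random execution fails to be good for a random $J$ with probability at most $(K+d+3)\delta$, which is less than $1/K$ by~\eqref{eq:delta}.

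Given $(J,Q_J)$ with $|J|\le T$, the demand is uniform. Hence there is a value of $(J,Q_J)$ at which every demand has a good execution, since otherwise the failure probability would be at least $1/K$. Fix this value and one good execution for each demand $v$, with data $B_v,P_v,\lambda_v,\Lambda_v$. These executions share the function $f=f_J$.

Let $\Lambda'$ maximize $f(F)-\eta\dim F$. Comparison with $F=\{0\}$ shows that $\dim\Lambda'\le d$. Every $\Lambda_v$ lies in $\Lambda'$. Indeed, put $k=\dim\Lambda_v-\dim(\Lambda_v\cap\Lambda')$. The two maximality properties and Lemma~\ref{lem:super} give
\[
\lambda_vk\le f(\Lambda_v)-f(\Lambda_v\cap\Lambda')\le f(\Lambda_v+\Lambda')-f(\Lambda')\le\eta k ,
\]
and $\lambda_v>\eta$ forces $k=0$.

Choose any $w_1$ and any $w_2\notin B_{w_1}$. The set $Z=B_{w_1}\cap B_{w_2}$ has at most $s-1$ elements. At least $s-1$ indices $v$ satisfy $B_v\setminus\{v\}\not\subseteq Z$: every $v$ does if $|Z|<s-1$, and every $v\in Z$ does if $|Z|=s-1$. Since $s-1>d$, one such $v$ has $e_v\notin\Lambda'$. Thus~\eqref{eq:han} holds in the execution with demand $v$.

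Pick $j\in B_v\setminus\{v\}$ and $w\in\{w_1,w_2\}$ with $j\notin B_w$. All vectors of $P_w$ vanish at $j$, so $P_w\cap\Lambda_v\subseteq F_j$, where $F_j$ is defined from $\Lambda_v$. Lemma~\ref{lem:super} and the maximality of $\Lambda_v$ give
\[
f(P_w)\le f(P_w\cap\Lambda_v)+f(P_w+\Lambda_v)-f(\Lambda_v)\le f(F_j)+2\lambda_v\le f(F_j)+4\eta .
\]
Finally, apply Lemma~\ref{lem:waste} in the execution with demand $w$:
\[
D_{\max}-1\ge H(A_J\mid P_wX)\ge H(A_J\mid F_jX)-4\eta\ge\tau-7\eta .
\]
This proves~\eqref{eq:goal}, and hence part~(i).

\subsection{Achievability Proof for Theorem~\ref{thm:size}}

We replace the polynomials of Lemma~\ref{lem:poly} by integers. For $x\ge21$, there are more than $3x/(5\ln x)$ primes in $(x,2x]$~\cite{RS}. Since $\Delta\ge64N^2$, we can choose distinct primes $p_1,\dots,p_N\in(\Delta,2\Delta)$. Put
\[
\Gamma=\bigl\lceil2^{N+1}\Delta^{T/2}\bigr\rceil,\qquad b=\Bigl\lfloor\frac{\Delta^N}{2\Gamma}\Bigr\rfloor .
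\]
Then $\log_2b\ge(N-T/2)\log_2\Delta-N-4>1$. Let $q>\Gamma^2$ be prime, and let $\ell=1$.

Consider the coprime pairs $(g,f)\in[\Gamma]^2$. There are at least $\Gamma^2/2$ of them, because the sum of $p^{-2}$ over all primes is less than $1/2$. For distinct pairs, $0<|gf'-g'f|<q$. They are therefore non-proportional over $\F_q$.

Server $n$ receives $(g,f)$ modulo $p_n$, rescaled to a vector $(g_n,f_n)$ whose first nonzero entry is $1$. This request takes at most $p_n+1\le2\Delta$ values. The server represents $U$ and $V$ by integers in $[0,q)$, and expands them in base $b$ with digits $U_j$ and $V_j$. For each of the $\lceil\log_bq\rceil$ digit positions, it returns $g_nU_j+f_nV_j$ modulo $p_n$.

The user undoes the scaling. Since
\[
0\le gU_j+fV_j<2\Gamma b\le\Delta^N<p_1\cdots p_N,
\]
the Chinese remainder theorem determines each integer $gU_j+fV_j$. These integers determine $gU+fV$ modulo $q$.

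We have $\binom NT(2\Delta)^T<4^N\Delta^T<\Gamma^2/2$. So Lemma~\ref{lem:count} gives a pair scheme of size at most $4^N\Delta^T$. Its replies have total length at most $N\lceil\log_bq\rceil\log_2(2\Delta)$. As $q\to\infty$ through the primes, the resulting lower bound on its rate tends to
\[
\frac{\log_2b}{N\log_2(2\Delta)}\ge\frac{\bigl(1-\frac T{2N}\bigr)\log_2\Delta-3}{\log_2\Delta+1}\ge1-\frac T{2N}-\frac4{\log_2\Delta}.
\]
Lemma~\ref{lem:embed} completes the proof of part~(ii).

\end{document}
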